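# Optimal Mode Schedules Have Bounded Switching Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*— An optimal control of a switched-mode system may slide, chatter, or be merely measurable, so its number of switchings admits no a priori bound. This paper proves that a bound does exist once each switching is weighted by the slope of the insertion gradient. Consider an autonomous system in $R^n$ with $C^2$ data, any compact set of modes, and no path constraints. For every locally optimal relaxed control the weighted count is at most $Cn$, where $C$ depends only on the horizon and on bounds for the data and their first two derivatives. Under terminal constraints the same holds for a suitable normalized costate. The factor $n$ cannot be improved, and the bound fails for schedules that merely satisfy the maximum principle. It implies the Goh condition at all but countably many times, and a bound on the number of transversal switchings that is independent of the number of modes. For a free terminal state, the same method determines what $N$ arcs can achieve in a system with $m$ modes: the worst-case error, in both the cost and the optimality function, has the exact order $\min\{m,n,N\}/N^2$. For $C^3$ data and exact evaluations, an algorithm that never holds more than $N+1$ arcs reaches this level of stationarity in polynomially many steps.**

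## I. Introduction

Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0,\qquad t\in[0,t_f],\tag{1}$$

with state $x\in R^n$ and mode $v\in V$, and the problem of minimizing

$$J=\varphi(x(t_f)).\tag{2}$$

A running cost is included by appending its integral to the state. A *schedule* $\sigma$ is a piecewise-constant control $v_\sigma$. It takes the value $v^i$ on the *arc* $[\tau_{i-1},\tau_i)$, and it has finitely many arcs. We write $J^*$ for the infimum of $J$ over all schedules, and $m\le\infty$ for the number of modes. The following assumption is in force throughout.

*Assumption 1:* $V$ is a compact metric space, for instance a finite set. All trajectories of (1) remain in a compact subset of an open set $\Omega$. The functions $\varphi$ and $f(\cdot,v)$ are $C^2$ on $\Omega$, and $f,f_x,f_{xx}$ are continuous on $\Omega\times V$. The Euclidean operator norms of $f,f_x,f_{xx},\varphi_x,\varphi_{xx}$ are at most $B$, where $B\ge1$.

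The letters $C$ and $c$ denote positive constants that depend only on $B$ and $t_f$. In particular they do not depend on $m$ or $n$.

Descent algorithms for this problem [6], [9], [21], [22] are driven by the *insertion gradient*, the sensitivity of $J$ to a brief insertion of a mode. The number of arcs in their iterates may grow without bound. This matters for the adaptive-precision algorithm of Wardi, Egerstedt, and Twu [22], whose grids must contain every switching time. Two questions therefore arise. Does optimality itself limit how much a control can switch? And how many arcs does a given precision require?

In the usual sense the first answer is negative: every bounded measurable function is an optimal control of some smooth problem [19]. Regularity has instead been obtained for analytic systems [19], for generic single-input systems [8], or by penalizing total variation [10]. Second-order conditions restrict particular kinds of extremals. They include the Goh condition on singular arcs [5], [15], the index conditions of Agrachev and Gamkrelidze for bang-bang controls [3], and recent conditions for piecewise regular extremals [4].

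We show that the answer becomes positive when switchings are suitably weighted. With $p$ denoting the costate, every locally optimal schedule satisfies

$$\sum_i\Big|\,p(\tau_i)^T\big[f(\cdot,v^i),f(\cdot,v^{i+1})\big](x(\tau_i))\Big|\ \le\ Cn,\tag{3}$$

where $[\cdot,\cdot]$ is the Lie bracket. Our main result, Proposition 1, extends (3) to all locally optimal relaxed controls and to problems with terminal constraints. It assumes no convexity, normality, genericity, or structure of the control. We are not aware of an earlier estimate of this kind.

As for the second question, rounding a relaxed control gives an error of order $1/N$ [18]. Higher orders have been published under structural conditions [14], [20], and order two near smooth coercive minimizers [12]. Proposition 2 concerns a free terminal state and identifies the exact dependence on $m$ and $n$. Some schedule with at most $N$ arcs is both optimal and pointwise stationary to within $C\min\{m,n,N\}/N^2$, and this bound is sharp.

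Both results come from one matrix inequality. Its underlying idea, that a monotone path of Lagrangian planes cannot turn far without creating Morse index, belongs to the theory in [2], [3]. A related estimate of rotation by curvature appears in [11], and spectral asymptotics of second variations are derived in [1], [7]. We need a finite inequality with constants independent of the dimension, and we prove it by a triangular-matrix argument in the spirit of [16].

Section II collects background material. Section III proves the bound on the switching variation, and Section IV treats short schedules and an algorithm for computing them. Section V gives examples showing sharpness, and Section VI concludes.

## II. Problem Formulation and Established Results

A *relaxed control* is a measure $\mu=dt\,\mu_t(dv)$ on $[0,t_f]\times V$, where each $\mu_t$ is a probability measure. Its trajectory solves $\dot x=\int f(x,v)\mu_t(dv)$. Schedules and measurable controls are special cases. Let $S$ be the support of $\mu$, and let $S_t:=\{v:(t,v)\in S\}$. The set $S$ is compact, and every $S_t$ is nonempty. For a schedule, $S$ is the closure of the graph of $v_\sigma$.

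*Fact 1 ([23]):* Every relaxed trajectory is a uniform limit of trajectories of schedules. □

We call $\mu$ *locally optimal* if it minimizes $J$ among the relaxed controls whose trajectories lie in some uniform neighborhood of its own. By Fact 1 it suffices to compare with schedules.

We call $\mu$ a *boundary control* if, for some such neighborhood, $x(t_f)$ is not an interior point of the set of terminal states of these relaxed trajectories. This covers relaxed local minimizers of an integral cost under an arbitrary terminal constraint. Indeed, the appended cost coordinate then cannot be lowered while the other coordinates are held fixed.

Given $\mu$, put $F(t):=\int f_x(x(t),v)\mu_t(dv)$, and define the costate and the Hamiltonian by

$$\dot p=-F^Tp,\qquad p(t_f)=\nabla\varphi(x(t_f)),\qquad H(t,v):=p(t)^Tf(x(t),v).\tag{4}$$

For a schedule, the insertion gradient [13] and the optimality function [21], [22] are

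$$D_{\sigma,s,w}:=H(s,w)-H(s,v_\sigma(s)),\qquad D_\sigma:=\inf_{s,w}D_{\sigma,s,w}\le0.\tag{5}$$

The schedule is *stationary* if $D_\sigma=0$, which is the maximum principle. Define

$$\Lambda(t;v,w):=p(t)^T\big(f_x(x,w)f(x,v)-f_x(x,v)f(x,w)\big),\qquad x=x(t).$$

This quantity is antisymmetric in $v$ and $w$. Differentiation of (4) gives, for almost every $t$,

$$\frac{d}{dt}H(t,w)=\int\Lambda(t;v,w)\,\mu_t(dv).\tag{6}$$

Thus $\Lambda(t;v,w)$ is the slope of the insertion gradient of $w$ while $v$ is active.

A *chain* is a finite sequence of points $(t_i,v_i)\in S$ with $t_1<\dots<t_K$. We define the *switching variation* of $\mu$ by

$$\operatorname{Var}(\mu):=\sup_{\text{chains}}\ \sum_{i=1}^{K-1}|\Lambda(t_i;v_i,v_{i+1})|.\tag{7}$$

For a schedule it dominates the left side of (3), as is seen by taking points just before and just after each switching.

We next recall the second variation. Let $\dot Z=FZ$ with $Z(0)=I$. Let $G(t)$ be the $\mu_t$-average of the Hessians of $y\mapsto p(t)^Tf(y,v)$ at $y=x(t)$. Define

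$$\Gamma(t):=Z(t_f)^T\varphi_{xx}(x(t_f))Z(t_f)+\int_t^{t_f}Z^TGZ\,ds,$$

$$a(t,v):=Z(t)^{-1}f(x(t),v),\qquad b(t,v):=Z(t)^Tf_x(x(t),v)^Tp(t)+\Gamma(t)a(t,v).$$

These functions are continuous. By Gronwall's inequality there is $A\ge1$, depending only on $B$ and $t_f$, such that $|a|,|b|\le A$ and both are Lipschitz in $t$ with constant $A/t_f$. Since $\Gamma$ is symmetric,

$$\Lambda(t;v,w)=a(t,v)^Tb(t,w)-a(t,w)^Tb(t,v).\tag{8}$$

Hence $|\Lambda|\le2A^2$, and $\Lambda$ is Lipschitz in $t$ with constant $4A^2/t_f$.

*Fact 2 (see [3], [5]):* Let $\nu_1,\dots,\nu_l$ be signed measures on $[0,t_f]\times V$ whose total variations have bounded densities in time. For small $\xi\in R^l$ put $\nu=\sum\xi_j\nu_j$, and let $X(\xi)$ be the terminal value of the solution of

$$x(t)=x_0+\int_{[0,t]\times V}f(x(s),v)\,(\mu+\nu)(ds,dv).$$

Then $X$ is $C^2$. At $0$, the first and second derivatives of $\varphi\circ X$ in the direction $\xi$ are $\int H\,d\nu$ and

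$$Q(\nu):=2\iint_{s<t}a(s,v)^Tb(t,w)\,\nu(ds,dv)\,\nu(dt,dw).\tag{9}$$

□

To check (9), note that the first variation of the state is $y(t)=Z(t)\int_{[0,t]\times V}a\,d\nu$. The second derivative of the cost is

$$y(t_f)^T\varphi_{xx}y(t_f)+\int y^TGy\,dt+2\int p^Tf_x\,y\,d\nu,$$

and substitution of $y$ gives (9).

Suppose that $\mu+\nu$ is nonnegative, has total mass $t_f$, and has time density in $[\frac12,2]$. The change of time $t\mapsto(\mu+\nu)([0,t]\times V)$ then turns the perturbed solution into a relaxed trajectory with the same terminal state. This trajectory tends uniformly to $x$ as $\xi\to0$.

For vectors $a_i,b_i\in R^n$, $i=1,\dots,K$, define a symmetric matrix $M$ and numbers $\omega_{ij}$ by

$$M_{ij}:=a_i^Tb_j\quad(i\le j),\qquad\omega_{ij}:=a_i^Tb_j-a_j^Tb_i.\tag{10}$$

Expansion shows that

$$\theta^TM\theta=\Big(\sum_i\theta_ia_i\Big)^T\Big(\sum_i\theta_ib_i\Big)+\sum_{i<j}\theta_i\theta_j\omega_{ij}.\tag{11}$$

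The *matrix of a chain* is (10) with $a_i=a(t_i,v_i)$ and $b_i=b(t_i,v_i)$.

On an arc of a schedule, $a(t,v^i)$ and $b(t,v^i)$ have zero time derivative. Changing the duration $\ell_i:=\tau_i-\tau_{i-1}$ amounts to rescaling $\mu$ on that arc. Fact 2 therefore shows that $\partial J/\partial\ell_i=H(\tau_i,v^i)$, and that the Hessian of $J$ in the durations is the matrix of the chain $\{(\tau_i,v^i)\}$.

## III. The Bound on the Switching Variation

The first lemma says that a large matrix of the form (10) has many directions of small curvature.

*Lemma 1:* Suppose that $R>0$, and that $|a_i|^2+|b_i|^2\le R$ and $0\le\kappa_i\le R/2$ for all $i$. Then there is a subspace of real vectors $\theta$, of dimension at least $\frac1R\sum_i\kappa_i-3n$, on which

$$\theta^TM\theta\le\sum_i\kappa_i\theta_i^2.$$

*Proof:* Let $\mathrm i$ be the imaginary unit. Put $z_j:=a_j+\mathrm ib_j$ and $W_{jl}:=z_j^*z_l$. The matrix $W$ is Hermitian and positive semidefinite, its rank is at most $n$, $W_{jj}\le R$, and $\operatorname{Im}W_{jl}=\omega_{jl}$. Define a Hermitian matrix $Y$ by

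$$Y_{jl}:=-\mathrm i\operatorname{sgn}(l-j)W_{jl}\quad(j\ne l),\qquad Y_{jj}:=-2\kappa_j.$$

For real $\theta$,

$$\tfrac12\theta^TY\theta=\sum_{j<l}\theta_j\theta_l\omega_{jl}-\sum_j\kappa_j\theta_j^2.\tag{12}$$

We estimate the number $d$ of positive eigenvalues of $Y$.

Fix $\delta>0$, put $W_\delta:=W+\delta I$, and let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $W_\delta^{-1/2}YW_\delta^{-1/2}$. For $s\in[0,1]$ the matrix $W_\delta+\mathrm isY$ has a positive definite Hermitian part, so its eigenvalues lie in the open right half-plane. The sum of their principal arguments is therefore a continuous argument of

$$\det(W_\delta+\mathrm isY)=\det W_\delta\,\prod_j(1+\mathrm is\lambda_j).$$

The sum $\sum_j\arctan(s\lambda_j)$ is another continuous argument. Both vanish at $s=0$, so they coincide.

By construction, $W_\delta+\mathrm iY$ is upper triangular, with diagonal entries $W_{jj}+\delta-2\mathrm i\kappa_j$. Taking $s=1$ we obtain

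$$\sum_j\arctan\lambda_j=-\sum_j\arctan\frac{2\kappa_j}{W_{jj}+\delta}\le-\sum_j\arctan\frac{2\kappa_j}{R+\delta}.\tag{13}$$

If $d>n$, then $Y$ is positive definite on a subspace of $\ker W$ of dimension $d-n$. By the minimax principle, at least $d-n$ of the $\lambda_j$ tend to $+\infty$ as $\delta\to0$. Every term on the left of (13) exceeds $-\pi/2$. The lower limit of that side is thus at least $\pi(d-n)-\pi K/2$, and this bound also holds when $d\le n$. Since $\arctan u\ge\pi u/4$ on $[0,1]$, (13) yields

$$K-2d\ \ge\ \frac1R\sum_j\kappa_j-2n.$$

Now require a real vector $\theta$ to be orthogonal to the $d$ positive eigenvectors of $Y$, and to satisfy $\sum\theta_ja_j=0$. These are at most $2d+n$ real linear equations. Their solutions satisfy $\theta^TY\theta\le0$, and the assertion follows from (11) and (12). ■

We apply this to consecutive pairs of indices. Let $\operatorname{ind}M$ denote the number of negative eigenvalues of $M$.

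*Lemma 2:* If $|a_i|,|b_i|\le A$ for all $i$, then

$$\sum_{i=1}^{K-1}|\omega_{i,i+1}|\le32A^2\,(3n+\operatorname{ind}M).\tag{14}$$

*Proof:* Let $P$ be the set of odd $i<K$ with $\omega_{i,i+1}\ne0$. For $i\in P$ put

$$s_i:=-\operatorname{sgn}\omega_{i,i+1},\qquad a_i':=a_i+s_ia_{i+1},\qquad b_i':=b_i+s_ib_{i+1},$$

and let $M'$ be the matrix (10) of these vectors. Given $(\eta_i)_{i\in P}$, set $\theta_i=\eta_i$ and $\theta_{i+1}=s_i\eta_i$ for $i\in P$, and set the other coordinates of $\theta$ to zero. By (11),

$$\theta^TM\theta=\eta^TM'\eta-\sum_{i\in P}|\omega_{i,i+1}|\,\eta_i^2.$$

Apply Lemma 1 to $M'$ with $R=8A^2$ and $\kappa_i=\frac12|\omega_{i,i+1}|\le A^2$. The displayed form is negative definite on the resulting subspace, and hence

$$\operatorname{ind}M\ge\frac1{16A^2}\sum_{i\in P}|\omega_{i,i+1}|-3n.$$

The same argument applies to even $i$. Adding the two inequalities gives (14). ■

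For a schedule, $\omega_{i,i+1}=\Lambda(\tau_i;v^i,v^{i+1})$. Lemma 2 thus already proves (3) at every local minimum of the timing problem for a fixed mode sequence, where $\operatorname{ind}M\le1$.

For general controls we need the next lemma. It is a version of the known index conditions [5, Ch. 20], and we include a proof adapted to our setting.

*Lemma 3:* If $\mu$ is locally optimal, then the following two statements hold. If $\mu$ is a boundary control, they hold with $\varphi(x)$ replaced by $q^Tx$ for some unit vector $q$.

(i) There is a constant $H_0$ such that $H\ge H_0$ on $[0,t_f]\times V$ and $H=H_0$ on $S$.

(ii) The matrix $M$ of every chain satisfies $\operatorname{ind}M\le n+1$.

*Proof:* Call $\nu$ *two-sided* if $\nu=g\mu$ for a bounded Borel function $g$ with $\int g\,d\mu=0$. Call it *one-sided* if $\nu=\mu'-\mu$ for a relaxed control $\mu'$. By the remark on time changes in Section II, small combinations of such variations yield relaxed trajectories, provided that the one-sided ones have nonnegative coefficients. We first establish two properties.

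(a) $\int H\,d\nu$ vanishes for two-sided $\nu$ and is nonnegative for one-sided $\nu$.

(b) $Q$ is not negative definite on any $(n+1)$-dimensional space of two-sided variations.

For a locally optimal control, both follow at once from Fact 2.

Let $\mu$ be a boundary control, and fix finitely many variations. Write their coefficients as $\xi=(\xi',\xi'')$, where $\xi''$ belongs to the one-sided ones. For a small $\rho>0$ let $\Xi:=\{\xi:|\xi|\le\rho,\ \xi''\ge0\}$. There are points $y_j\notin X(\Xi)$ that converge to $X(0)$. Put $\delta_j:=|y_j-X(0)|^{1/2}$, and let $\xi_j$ minimize

$$|X(\xi)-y_j|+\delta_j|\xi|^2$$

over $\Xi$. Comparison with $\xi=0$ gives $|\xi_j|^2\le\delta_j$, so $\xi_j\to0$. Along a subsequence, the unit vectors $q_j:=(X(\xi_j)-y_j)/|X(\xi_j)-y_j|$ converge to some $q$.

In the limit, the first-order conditions at $\xi_j$ give $q^T\partial_{\xi'}X(0)=0$ and $q^T\partial_{\xi''}X(0)\ge0$. The second-order condition shows that $q_j^T\partial^2_{\xi'}X(\xi_j)+2\delta_jI$ is positive semidefinite on $\ker\partial_{\xi'}X(\xi_j)$, whose codimension is at most $n$. Therefore $q^T\partial^2_{\xi'}X(0)$ has at most $n$ negative eigenvalues.

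This proves (a) and (b) for the chosen finite family, with $\varphi(x)=q^Tx$. The unit vectors having this property form a nonempty closed set, which shrinks as the family grows. By compactness of the sphere, one vector $q$ serves for all families.

By (a), $H$ equals a constant $H_0$ $\mu$-almost everywhere, and by continuity it equals $H_0$ on $S$. Let $\mu'$ use the mode $w$ on an interval $I$ and agree with $\mu$ elsewhere. Then (a) gives $\int_I(H(t,w)-H_0)\,dt\ge0$. Since $I$ and $w$ are arbitrary, (i) follows.

Given a chain, let $\nu_i$ be the restriction of $\mu$ to a small neighborhood of $(t_i,v_i)$, normalized to unit mass. By (9), $Q(\sum\theta_i\nu_i)\to\theta^TM\theta$ as the neighborhoods shrink. If $\operatorname{ind}M\ge n+2$, then $M$ is negative definite on an $(n+1)$-dimensional subspace of $\{\sum\theta_i=0\}$. The same is then true of the approximating form for small neighborhoods, which contradicts (b). ■

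We can now state the main result.

*Proposition 1:* Under Assumption 1, every locally optimal relaxed control satisfies

$$\operatorname{Var}(\mu)\le162A^2n.\tag{15}$$

Every boundary control satisfies (15) for some costate with $|p(t_f)|=1$ that also satisfies the minimum condition of Lemma 3(i).

*Proof:* Take the costate given by Lemma 3, and consider a chain. By (8),

$$|\omega_{i,i+1}-\Lambda(t_i;v_i,v_{i+1})|\le2A^2(t_{i+1}-t_i)/t_f.$$

By Lemmas 2 and 3, the sum in (7) is at most $32A^2(4n+1)+2A^2\le162A^2n$. ■

In the next two corollaries, $\mu$ and $p$ are as in Proposition 1. The first one describes the discontinuities of the control.

*Corollary 1:* (i) We have

$$\sum_{t\in[0,t_f]}\ \max_{v,w\in S_t}|\Lambda(t;v,w)|\le Cn.$$

In particular, the Goh condition "$\Lambda(t;v,w)=0$ for all $v,w\in S_t$" holds at all but countably many times.

(ii) At every time $t$, $\Lambda(t;v,w)=0$ whenever $v$ and $w$ are both limit points of $S_s$ as $s\downarrow t$, or both as $s\uparrow t$.

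(iii) Suppose that $V$ is finite, and that $|\Lambda(t;v,w)|\ge\delta>0$ whenever two distinct modes $v,w$ both minimize $H(t,\cdot)$. Then $\mu$ is a schedule with at most $Cn/\delta$ switchings.

*Proof:* (i) Fix finitely many times $t$, and choose $v,w\in S_t$ for each. Every neighborhood of a point of $S$ has positive measure, so it contains points of $S$ at infinitely many times. We may thus pick points of $S$ at distinct times, arbitrarily close to $(t,v)$ and $(t,w)$. Arrange all the chosen points in a chain, apply (15), and pass to the limit.

(ii) Otherwise, chains that alternate between modes near $v$ and modes near $w$ would make the sum in (7) arbitrarily large.

(iii) By (i) and Lemma 3(i), $S_t$ is a singleton except at $Cn/\delta$ times at most. Since $S$ is closed, this singleton is constant between the exceptional times. ■

The second corollary concerns grids that need not contain the switching times. For an open interval $I\subset[0,t_f]$ define

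$$e(I):=\sup\{H(t,v)-H_0:\ s,t\in I,\ v\in S_s\}.$$

This is the largest violation of the minimum condition, along the given state and costate, that results from freezing the control on $I$ at one of its values there.

*Corollary 2:* (i) For disjoint open intervals $I_j$,

$$\sum_j\frac{e(I_j)}{|I_j|}\le Cn.\tag{16}$$

Hence the cells of every grid with gap $h$ satisfy $\sum_j|I_j|\,e(I_j)\le Cnh^2$.

(ii) For every $\epsilon>0$ there is a grid with at most $1+C\sqrt{n/\epsilon}$ cells, each of which satisfies $e(I)\le\epsilon$.

(iii) Suppose that $H(t,v)-H_0\ge\gamma\operatorname{dist}(v,v^*(t))^r$ for all $t$ and $v$, where $v^*$ is a control and $\gamma,r>0$. Then for all $t_0<t_1<\cdots$,

$$\sum_j\operatorname{dist}\big(v^*(t_j),v^*(t_{j+1})\big)^{r/2}\le C\sqrt{n/\gamma}.$$

*Proof:* (i) Let $s,t\in I_j$ and $v\in S_s$, so that $H(s,v)=H_0$. Integration of (6) shows that there is $(s',w)\in S$ with $s'\in I_j\setminus\{s\}$ and

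$$|\Lambda(s';w,v)|\ge(H(t,v)-H_0)/|I_j|.$$

Arrange the points $(s,v)$ and $(s',w)$ from finitely many intervals in one chain. Replacing $s'$ by $\min\{s,s'\}$ in $\Lambda$ changes it by at most $4A^2|I_j|/t_f$. The sum in (16) is therefore at most $\operatorname{Var}(\mu)+4A^2$.

(ii) Put $t_0=0$, and let $t_{j+1}$ be the largest $t\le t_f$ with $e((t_j,t))\le\epsilon$. The process terminates because $e(I)\le2A^2|I|$. Suppose that it produces $K$ cells. The $\lfloor K/2\rfloor$ disjoint intervals $(t_{2j},t_{2j+2})$ all have $e>\epsilon$. By (16) and the Cauchy–Schwarz inequality, $\epsilon\lfloor K/2\rfloor^2/t_f\le Cn$.

(iii) Here $S_t=\{v^*(t)\}$. Thus $v^*$ has a compact graph and is continuous. It follows that $e((s,t))\ge\gamma\operatorname{dist}(v^*(s),v^*(t))^r$. Now apply (16) and the Cauchy–Schwarz inequality. ■

A frozen control need not reproduce the optimal state, so Corollary 2 does not itself supply a good schedule. That is the subject of the next section.

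## IV. Short Schedules and an Algorithm

In this section the terminal state is free. Fix $N\ge4$, put $k:=\min\{m,n\}$, and define

$$h:=\frac{t_f}{\lfloor N/4\rfloor},\qquad\kappa:=\begin{cases}16A^2k/N,&N\ge16k,\\ 2A^2,&N<16k,\end{cases}\qquad\epsilon:=\kappa h.$$

Then $h^2\le C\epsilon$, and

$$c\,\frac{\min\{m,n,N\}}{N^2}\le\epsilon\le C\,\frac{\min\{m,n,N\}}{N^2}.\tag{17}$$

We represent a schedule as a list of *pieces* $(v^i,\ell_i)$ with $0\le\ell_i\le h$ and $\sum\ell_i=t_f$. Adjacent pieces may have the same mode. On such lists define

$$\Phi:=J-\kappa\sum_i\ell_i^2,\qquad\text{so that}\qquad J-\epsilon t_f\le\Phi\le J.\tag{18}$$

The concave term pushes durations toward $0$ or $h$, a device familiar from integer programming [17].

*Lemma 4:* Let $M$ be the Hessian of $J$ at a list with positive durations. Every set of more than $N/2$ pieces supports a vector $\theta\ne0$ such that $\sum\theta_i=0$ and $\theta^TM\theta\le\kappa|\theta|^2$.

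*Proof:* If $N<16k$, let $\theta$ have one entry $1$ and one entry $-1$. Then $\theta^TM\theta\le4A^2=\kappa|\theta|^2$.

Suppose that $N\ge16k$ and $k=n$. Apply Lemma 1 to the chosen pieces, with $R=2A^2$ and $\kappa_i=\kappa$. The resulting subspace has dimension greater than $4n-3n\ge1$, so it contains a nonzero vector with zero sum.

Suppose that $N\ge16k$ and $k=m$. Some mode occurs in more than $N/(2m)\ge8$ of the chosen pieces. Two of these, $i<j$, satisfy $\tau_j-\tau_i\le4mt_f/N$. With $\theta_i=1$ and $\theta_j=-1$,

$$\theta^TM\theta=a_i^T(b_i-b_j)+(a_j-a_i)^Tb_j\le8A^2m/N\le\kappa|\theta|^2.\qquad■$$

*Lemma 5:* Suppose that $H(\tau,w)-H(\tau,v^i)\ge-\eta$ for every piece $i$, both of its endpoints $\tau$, and every $w\in V$. Then $D_\sigma\ge-\eta-A^2h^2/(2t_f)$.

*Proof:* On piece $i$ the function $H(\cdot,w)-H(\cdot,v^i)$ has derivative $\Lambda(\cdot\,;v^i,w)$, whose Lipschitz constant is $4A^2/t_f$. The function therefore differs from its chord by at most $(4A^2/t_f)h^2/8$. ■

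*Proposition 2:* Under Assumption 1, for every $N\ge1$ there is a schedule $\sigma$ with at most $N$ arcs such that

$$J(\sigma)-J^*\le C\,\frac{\min\{m,n,N\}}{N^2}\qquad\text{and}\qquad|D_\sigma|\le C\,\frac{\min\{m,n,N\}}{N^2}.\tag{19}$$

Conversely, for all integers $m,n,N\ge2$ there is a system with $t_f=1$ and $B=3$ for which every schedule with at most $N$ arcs makes both left sides at least $\min\{m,n,N\}/(216N^2)$.

*Proof:* Both left sides of (19) are bounded by a constant, so we may assume that $N\ge4$. Choose a list $\sigma'$ with $J(\sigma')\le J^*+\epsilon$. By appending pieces of zero duration, arrange that it has $K'>N$ pieces. The lists with $K'$ pieces form a compact set on which $\Phi$ is continuous. Let $\sigma$ minimize $\Phi$ there, and discard its pieces of zero duration. By (18),

$$J(\sigma)\le J^*+(1+t_f)\epsilon.$$

At most $t_f/h\le N/4$ pieces of $\sigma$ have duration $h$. At most $N/2$ pieces have durations in $(0,h)$. Otherwise Lemma 4 would give a direction, feasible with both signs, along which the second derivative of $\Phi$ is at most $-\kappa|\theta|^2$. Thus $\sigma$ has at most $N$ pieces.

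Since $N<K'$, one more piece can be inserted. Insert the mode $w$ at an endpoint $\tau$ of piece $i$, taking the time from that piece. The one-sided derivative of $\Phi$ must be nonnegative, so

$$H(\tau,w)-H(\tau,v^i)+2\kappa\ell_i\ge0.$$

Lemma 5 applies with $\eta=2\epsilon$, and (17) gives (19). The converse is proved in Example 3 below. ■

This proof uses a global minimizer, but stationarity can be reached by local steps. Suppose now that $f$ and $\varphi$ are $C^3$ in $x$, with third derivatives also bounded by $B$.

A derivative of $J$ in $\ell_i$ inserts the vector field $f(\cdot,v^i)$ at the time $\tau_i$. Each partial derivative of order at most three is thus a fixed expression in the derivatives of $f$, of $\varphi$, and of the flow maps between at most four times. By Gronwall's inequality, all these partial derivatives are bounded by a constant $C_1$ that depends only on $B$ and $t_f$. Put $\lambda_0:=\epsilon/(2C_1)$ and $\delta:=c_0N^{-4}$, where the small constant $c_0$ is fixed in the proof below.

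*Algorithm 1:*

*Step 0:* Take a schedule $\sigma_0$ with at most $N/2$ arcs, and cut it into pieces at the multiples of $h$.

*Step 1:* While some piece is shorter than $\delta$, delete it and distribute its duration among the others, keeping all durations at most $h$.

*Step 2:* If there are more than $N$ pieces, choose $\lfloor N/2\rfloor+1$ of them with durations in $[\delta,h-\delta]$. Compute a unit vector $\theta$ as in Lemma 4, which is an eigenvalue problem. Choose its sign so that $\nabla\Phi^T\theta\le0$, replace $\ell$ by $\ell+\delta\theta$, and go to Step 1.

*Step 3:* Minimize $H(\tau,w)-H(\tau,v^i)$ over the pieces $i$, their endpoints $\tau$, and $w\in V$. If the minimum is at least $-4\epsilon$, stop. Otherwise assign the mode $w$ to the part of piece $i$ that is adjacent to $\tau$ and has length $\min\{\ell_i,\lambda_0\}$, and go to Step 1.

*Proposition 3:* Assume the above $C^3$ bounds and exact evaluations. Then Algorithm 1 never holds more than $N+1$ pieces, and it stops after at most $CN^9$ modifications of the list. Its output has at most $N$ arcs and satisfies $|D_\sigma|\le C\epsilon$ and $J(\sigma)\le J(\sigma_0)+C\epsilon$.

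*Proof:* Let the constant $C_2$ bound $|\partial\Phi/\partial\ell_i|$, and put $\gamma:=3C_2\delta$. Since $h,\kappa\ge c/N$, we can choose $c_0$ so that

$$\delta\le h/2,\qquad C_1N^{3/2}\delta\le\kappa,\qquad\gamma\le\epsilon\lambda_0/2.$$

Let $K$ be the current number of pieces, and let $\Psi:=\Phi+\gamma K$.

In Step 1 the remaining pieces have total duration greater than $t_f-h$. As $t_f/h$ is an integer, there are at least $t_f/h$ of them, so the redistribution is possible. It raises $\Phi$ by at most $2C_2\delta$. Hence $\Psi$ falls by at least $C_2\delta$.

In Step 2 at most $2t_f/h\le N/2$ pieces are longer than $h-\delta$, so the required pieces exist. By Taylor's formula, $\Psi$ changes by at most

$$-\tfrac12\kappa\delta^2+\tfrac16C_1N^{3/2}\delta^3\le-\tfrac13\kappa\delta^2.$$

In Step 3 put $\lambda:=\min\{\ell_i,\lambda_0\}$. Then $\Phi$ changes by at most

$$-4\epsilon\lambda+2C_1\lambda^2+2\kappa h\lambda\le-\epsilon\lambda.$$

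If $\lambda=\ell_i$, then $K$ is unchanged and $\Psi$ falls by at least $\epsilon\delta$. Otherwise $K$ grows by one, and $\Psi$ falls by at least $\epsilon\lambda_0/2$.

Only Step 3 adds a piece, and it is entered only when $K\le N$. Thus $K\le N+1$ throughout, and $\Psi$ ranges over an interval of length at most $C$. Each modification lowers $\Psi$ by at least $cN^{-9}$, which bounds the number of modifications. At termination, Lemma 5 gives the bound on $D_\sigma$. The decrease of $\Psi$ and (18) give $J(\sigma)\le J(\sigma_0)+\epsilon t_f+\gamma N$, and $\gamma N\le C\epsilon$. ■

The algorithm is local, and it does not guarantee the first inequality in (19). We have not tried to optimize the exponent $9$.

## V. Examples

In all three examples $t_f=1$, the initial state is zero, and the state is written as $(x,y)$ with a scalar $y$. The standard unit vectors are denoted by $e_v$, and $\mathbf 1$ is the vector of ones.

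*Example 1.* This example shows that the factor $n$ in (15) and (16) is necessary. Let $k\ge2$, $x\in R^k$, and $V=\{1,\dots,k\}$. With the convention $x_{k+1}=0$, define

$$\dot x=e_v,\qquad\dot y=x_{v+1},\qquad\varphi=y+\tfrac12|x-\mathbf 1/k|^2.$$

Assumption 1 holds on $\{|x|<2\}$ with $B=4$, and $n=k+1$.

The cost is nonnegative. It vanishes for the schedule that uses the modes $1,\dots,k$ in this order, each for a time $1/k$, so this schedule is optimal. The $y$-component of the costate is $1$, and hence $\Lambda(t;v,v+1)=-1$. It follows that $\operatorname{Var}(\mu)\ge n-2$.

By (6), $H(t,v)-H_0$ grows with slope $1$ on the arc of mode $v+1$. The intervals of length $1/k$ centered at the switching times therefore make the sum in (16) at least $(n-2)/2$.

*Example 2.* This example shows that stationarity does not imply (15). Let $x\in R^2$ and $V=\{\pm e_1,\pm e_2\}$, and define

$$\dot x=v,\qquad\dot y=\tfrac12\det(x,v),\qquad\varphi=y.$$

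Solving (4) gives

$$H(t,w)=\det\big(x(t)-\tfrac12x(1),\,w\big),\qquad\Lambda(t;v,w)=\det(v,w).$$

Use the modes $e_2,e_1,-e_2,-e_1$ cyclically on $4j+2$ arcs of duration $\ell=1/(4j+2)$. The state $x$ travels around the square $[0,\ell]^2$ and stops at $(\ell,\ell)$, so $\frac12x(1)$ is the center of the square. At every time the active mode attains $\min_wH(t,w)=-\ell/2$. Thus $D_\sigma=0$, while the sum in (3) equals $4j+1$.

One fixed system therefore has stationary schedules of arbitrarily large switching variation. An algorithm that tests only $D_\sigma$ accepts all of them, although by (14) their Morse indices tend to infinity.

*Example 3.* This example proves the converse part of Proposition 2. Here let $k:=\min\{m,n,N\}$, and put $g_v:=e_v-\mathbf 1/k\in R^k$ for $v=1,\dots,k$. Define

$$\dot x=g_v,\qquad\dot y=\tfrac12|x|^2,\qquad\varphi=y.$$

Since $x$ stays in the hyperplane orthogonal to $\mathbf 1$, the state space has dimension $k$. Repeated modes and idle coordinates bring the counts up to $m$ and $n$. Assumption 1 holds on $\{|x|<2\}$ with $B=3$, and fast cycling through the modes shows that $J^*=0$.

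Consider a schedule with at most $N$ arcs, of which $N_w$ use the mode $w$. The coordinate $x_w$ has at most $2N_w+1$ linear segments, each with a slope of magnitude at least $1/k$. A segment of length $d$ contributes at least $d^3/(12k^2)$ to $\int x_w^2\,dt$. Two applications of Jensen's inequality give

$$J(\sigma)\ge\frac1{24k^2}\sum_{w=1}^k\frac1{(2N_w+1)^2}\ge\frac{k}{24(2N+k)^2}\ge\frac{k}{216N^2}.$$

The $x$-component of the costate is $p_x(t)=\int_t^1x\,ds$. Since $\sum_wg_w=0$, averaging (5) over $w$ gives $D_\sigma\le-p_x(t)^T\dot x(t)$ for almost every $t$. Integration by parts yields $D_\sigma\le-\int_0^1|x|^2dt=-2J(\sigma)$. The same lower bound therefore holds for $|D_\sigma|$.

## VI. Conclusions

For $C^2$ systems without path constraints, local optimality bounds the total strength of the switchings by a multiple of the state dimension. This holds however many modes there are and however irregular the control is. The bound has the optimal order in $n$, and it does not follow from the maximum principle. For a free terminal state, the same matrix inequality gives the exact worst-case relation between the number of arcs and the attainable precision. Two questions remain open here: whether these estimates extend to path constraints, and whether an algorithm with short schedules can have a practical step count under inexact integration.
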